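# Wavelet Regression Within a Nearly Parametric Term of the Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data-driven block thresholding comes within a constant factor of the minimax risk over a range of Besov bodies, and empirical Bayes methods reduce the factor to $1+o(1)$. We study the difference between the two risks instead of their ratio. We combine block SCAD rules with scalar minimax rules by minimizing a smoothed form of Stein's unbiased risk estimate. In the Gaussian sequence model, the maximum risk of the resulting estimator exceeds the exact minimax risk by at most $n^{-1}$ times a power of $\log n$. This holds simultaneously for all Besov bodies $B^s_{p,q}(M)$ with $0<p,q\le\infty$ and $s>(1/p-1/2)_+$. The order $n^{-1}$ cannot be improved, even if only the radius is unknown. We also treat sampled data, and show that no tuning of block SCAD thresholding alone attains the minimax constant on all Besov bodies.

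Keywords and Phrases: Aggregation; Besov body; Block thresholding; Cost of adaptation; Exact minimax risk; Stein's unbiased risk estimate.

## 1 Introduction

A wavelet estimator is called adaptive if, without being told the smoothness of the regression function, it does almost as well as the minimax estimator that uses this information. The word "almost" may refer to the convergence rate, to the leading constant, or to the actual difference between the two maximum risks. The last meaning is the most demanding, and it is the subject of this paper.

Donoho and Johnstone (1995) obtain adaptive rates over Besov bodies by choosing a threshold at each resolution level with Stein's unbiased risk estimate (SURE). Hall et al (1999) and Cai (1999) threshold blocks of coefficients, and Cai and Zhou (2009) let SURE choose the block length as well. Park (2010) replaces their James–Stein rule by one derived from the SCAD penalty of Antoniadis and Fan (2001). The main theorems of the last two papers bound the asymptotic ratio of maximum risk to minimax risk by a constant, under restrictions on the smoothness. Zhang (2005) shows that a general empirical Bayes estimator brings the ratio to one on the whole Besov scale. In all these analyses the additive remainder is larger than $n^{-1}$ by a power of $n$.

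We construct an estimator that does not depend on $(s,p,q,M)$ and satisfies, in the sequence model,

$$\sup_{\theta\in B^s_{p,q}(M)}E\|\hat\theta-\theta\|_2^2\le R^*(B^s_{p,q}(M))+O\left(\frac{\log^4n}{n}\right)$$

on a range of parameters that contains Park's. Here $R^*$ is the finite-sample minimax risk over all estimators. With $\log^5n$ in place of $\log^4n$, the whole Besov scale is covered. Thus the estimator matches every term of $R^*$ down to nearly parametric size, although $R^*$ has no known closed form. A lower bound shows that only the logarithmic factor can be improved.

Section 2 sets out the model and the earlier results. Section 3 defines the estimator and states its properties, and Section 4 compares it with block thresholding. All proofs are in Section 5.

## 2 Background

The regression model is

$$Y_i=f(i/n)+\sigma e_i,\qquad i=1,\dots,n=2^J,\tag{1}$$

where $J\ge1$, $\sigma$ is known, and the $e_i$ are independent standard normal variables. We use the periodized orthonormal basis of $L_2[0,1]$ generated by a compactly supported scaling function $\phi$ and wavelet $\psi$, both of class $C^2$, with $\int\phi=1$. Level $j\ge0$ contains $2^j$ wavelets $\psi_{j,k}$, and the constant function forms level $-1$. Write $\theta_j$ for the vector of coefficients of $f$ at level $j$. For $0<p,q\le\infty$ the Besov body is

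$$B=B^s_{p,q}(M)=\Big\{\theta:\big\|\big(2^{j(s+1/2-1/p)}\|\theta_j\|_p\big)_{j\ge-1}\big\|_{\ell_q}\le M\Big\}.$$

Put

$$s'=s-(1/p-1/2)_+,\qquad\alpha=s/(2s+1),\qquad\varepsilon=\sigma/\sqrt n.$$

We always assume $s'>0$. On $B$ we have $\|\theta_j\|_2\le M2^{-js'}$ for $j\ge0$.

The sequence model associated with (1) is

$$y_{j,k}=\theta_{j,k}+\varepsilon z_{j,k},\qquad j\ge-1,\tag{2}$$

with independent standard normal $z_{j,k}$. In this model the minimax risk and the *excess* of an estimator are

$$R^*(B)=\inf_{\hat\theta}\sup_{\theta\in B}E\|\hat\theta-\theta\|_2^2,\qquad\mathcal E(\hat\theta,B)=\sup_{\theta\in B}E\|\hat\theta-\theta\|_2^2-R^*(B).$$

It is known that $R^*(B)\asymp n^{-2\alpha}$ (Donoho and Johnstone, 1998; Zhang, 2005, display (3.10)).

After division by $\varepsilon$, one level of (2) is the normal means problem

$$x=\mu+z,\qquad z\sim N(0,I_d).\tag{3}$$

Let $R_d(\Theta)$ be its minimax risk over $\Theta\subset\mathbb R^d$ for the loss $\|\hat\mu-\mu\|_2^2$, and let $\Theta_p(t)=\{\mu:\|\mu\|_p\le t\}$. We use three classical facts (see Johnstone, 2019, Chapter 4).

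- **(F1)** A compact set carries a least favorable prior, whose Bayes risk equals the minimax risk. On a product of compact sets the product of these priors is least favorable, so minimax risks add.
- **(F2)** $R_d(\Theta)\le d$, and $R_d(\kappa\Theta)\le\kappa^2R_d(\Theta)$ for $\kappa\ge1$.
- **(F3)** $R_1([-\tau,\tau])\ge1-\pi^2/\tau^2$. For $\tau\le1$ the uniform prior on $\{-\tau,\tau\}$ is least favorable, with Bayes rule $\tau\tanh(\tau x)$ (Casella and Strawderman, 1981).

The block SCAD rule $\hat\mu(\lambda,L)$ of Park (2010) cuts $x$ into consecutive blocks of length $L$, of which the last may be shorter. With $a=3.7$, a block whose sum of squares is $S$ is multiplied by

$$\gamma_\lambda(S)=\begin{cases}(1-\lambda/S)_+,&S\le2\lambda,\\ (a-1-a\lambda/S)/(a-2),&2\lambda<S\le a\lambda,\\ 1,&S>a\lambda.\end{cases}\tag{4}$$

The SURE-Block-SCAD estimator chooses $L\le\sqrt d$ and $\lambda\le2L\log d$ by SURE, and switches to $L=1$ with a fixed threshold when the level appears nearly empty. Park's Theorem 1(i) compares it with the best rule (4), with a remainder of order $d^{3/4+\eta}$ in our normalization, for any $\eta>0$. His Theorems 2 and 3 concern $p,q\ge1$ and

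$$s>4\left(\frac1p-\frac12\right)_++\frac12,\qquad\frac{2s^2-1/6}{1+2s}>\frac1p.\tag{5}$$

They state that the estimator asymptotically attains the minimax risk among block SCAD rules. They also bound its asymptotic ratio to $R^*(B)$ by $1$ if $p=q=2$, by $1.25$ if $p,q\ge2$, and by a constant $G(p\wedge q)$ otherwise. Cai and Zhou (2009) give the same bounds for James–Stein blocks.

The closest earlier result to ours is that of Zhang (2005, Theorems 3.4 and 7.4), whose estimator has excess $o(n^{-2\alpha})$ whenever $s'>0$. The underlying oracle inequality, his Theorem 3.1, has a remainder of order at least $\sqrt d\log^2d$ at a level whose coefficients are comparable with the noise. Such a level has $d\asymp n^{1/(2s+1)}$. Jiang and Zhang (2009) prove adaptive minimaxity over $\ell_p$ balls, again in the sense of ratios.

Smaller remainders are known for other benchmarks. Levelwise James–Stein shrinkage is within $O(n^{-1}\log n)$ of the best levelwise *linear* shrinkage (Donoho and Johnstone, 1995). Empirical Bayes procedures have polylogarithmic total regret when the means are drawn from a bounded or light-tailed prior (Jiang and Zhang, 2009; Ghosh et al, 2025; Chen and Wu, 2026). Besov bodies, however, contain coefficients that exceed the noise by a power of $n$, and a Bayes risk still has to be related to the exact minimax risk.

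## 3 Proposed estimator and its asymptotic properties

Section 3.1 defines the estimator, which we call *SURE-Block-Mix*. Section 3.2 gives its risk bounds, first at one level and then over Besov bodies.

### 3.1 SURE-Block-Mix estimator

Consider (3) with $1\le d\le n$, where $n\ge2$ may be any integer, and put $T=2\sqrt{\log n}$. A *rule of span $L$* is a Borel map $g:\mathbb R^d\to[-T,T]^d$ such that $g_i(x)$ depends only on those $x_l$ with $|l-i|<L$. It represents the estimator $x+g(x)$, whose risk is

$$r(\mu,g)=E\|z+g(x)\|_2^2.$$

The bound $|g_i|\le T$ is a limited translation condition in the sense of Efron and Morris (1971). It costs very little. Clipping an arbitrary $g_i$ to $[-T,T]$ does not increase $(z_i+g_i)^2$ if $|z_i|\le T$, and makes it at most $4z_i^2$ otherwise. The risk in each coordinate therefore rises by at most

$$4Ez_i^2I(|z_i|>T)\le C/n.\tag{6}$$

We first define scalar rules suited to a given constraint. For $\chi:\mathbb R\to[0,\infty]$ with $\chi(0)=0$, let

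$$\Theta_\chi=\Big\{\mu\in\mathbb R^d:\sum_i\chi(\mu_i)\le1\Big\}.$$

The choice $\chi(v)=|v/t|^p$ gives $\Theta_p(t)$. For $p=\infty$ take $\chi=0$ on $[-t,t]$ and $\chi=\infty$ elsewhere. The choice $\chi(v)=I(v\ne0)/k$ gives the set of $k$-sparse vectors. For $g:\mathbb R\to[-T,T]$ put $\rho(v,g)=E\{z_1+g(v+z_1)\}^2$, and consider the convex program

$$V(\chi)=\min\big\{db_0+b_1:\ b_0,b_1\ge0,\ |g|\le T,\ \rho(v,g)\le b_0+b_1\chi(v)\text{ whenever }\chi(v)<\infty\big\}.\tag{7}$$

This is a clipped dual form of the Bayes minimax problem of Donoho and Johnstone (1994). We show in Section 5 that the minimum is attained. A minimizer, applied to each coordinate, is a rule of span one with risk at most $V(\chi)$ on $\Theta_\chi$.

The *dictionary* $g^1,\dots,g^N$, with spans $L_1,\dots,L_N$, consists of the following rules.

1. The clipped versions of $\hat\mu(\lambda,L)-x$, for $1\le L\le\sqrt d$ and $0\le\lambda\le2L\log d$ with $\sqrt\lambda\in n^{-1}\mathbb Z$. The case $\lambda=0$, $L=1$ is the rule $g=0$.
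2. A minimizer of (7) for each ball $\Theta_p(t)$ with $1/p\in n^{-2}\mathbb Z\cap[0,n]$ and $\log t\in n^{-1}\mathbb Z\cap[-n,2n^2]$.
3. A minimizer of (7) for the $k$-sparse vectors, for each $k=1,\dots,d$.

The dictionary does not depend on the data, and $N\le Cn^6$.

The risk estimate of Stein (1981) is $d+\|g\|_2^2+2\operatorname{div}g$. Its fluctuations depend on the derivatives of $g$ (Bellec and Zhang, 2021), and two rules that are close to each other need not have close derivatives. We therefore smooth the divergence. Let

$$k_0(u)=\frac{\cos u-\cos2u}{\pi u^2},\qquad K(u)=2T^2k_0(2T^2u)\,e^{-T^2u^2/2},$$

so that $k_0$ is the de la Vallée Poussin kernel. With $\mathbf e_i$ the $i$th unit vector, define

$$D_ig(x)=\int K'(u)\,g_i(x-u\mathbf e_i)\,du,\qquad \mathrm{SURE}_K(g)=d+\|g(x)\|_2^2+2\sum_{i=1}^dD_ig(x).$$

The smoothing adds almost no bias, because the Fourier transform of the normal density decays rapidly. The kernel estimates in Zhang (2005) use the same fact.

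For a probability vector $w$ put $g^w=\sum_mw_mg^m$. Let $P_m=C_0L_m\log^3n$, where $C_0$ is an absolute constant fixed in the proof of Theorem 1. Let $\hat w$ minimize the convex quadratic function

$$Q(w)=\mathrm{SURE}_K(g^w)+\frac12\sum_mw_m\|g^m(x)-g^w(x)\|_2^2+\sum_mw_mP_m\tag{8}$$

over probability vectors. The SURE-Block-Mix estimator is

$$\hat\mu^*(x)=x+g^{\hat w}(x).$$

It does not depend on the choice of minimizer, since $Q(w)-\|g^w(x)\|_2^2/2$ is affine in $w$. The form of (8) is that of $Q$-aggregation (Dai et al, 2012), which Bellec (2018) uses with the ordinary SURE for affine estimators.

In model (2) we set $\hat\theta^*_j=\varepsilon\hat\mu^*(y_j/\varepsilon)$ for $j<J$ and $\hat\theta_j^*=0$ for $j\ge J$. In model (1) we apply the same formula to the discrete wavelet transform of $n^{-1/2}(Y_1,\dots,Y_n)$, and put $\hat f^*=\sum_{j,k}\hat\theta^*_{j,k}\psi_{j,k}$.

### 3.2 Asymptotic properties

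The first result is an oracle inequality with leading constant one. It requires no smoothness of the rules and no bound on the means.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d\le n$ and $\mu\in\mathbb R^d$,*

$$E\|\hat\mu^*-\mu\|_2^2\le\min_m\big\{r(\mu,g^m)+CL_m\log^3n\big\}.$$

*Moreover, for all $1\le L\le\sqrt d$ and $0\le\lambda\le2L\log d$,*

$$E\|\hat\mu^*-\mu\|_2^2\le E\|\hat\mu(\lambda,L)-\mu\|_2^2+CL\log^3n.$$

For a single normal means problem one may take $n=d$. Over the range searched by SURE-Block-SCAD, the remainder is then at most $C\sqrt d\log^3d$ rather than $d^{3/4+\eta}$. It is polylogarithmic for blocks of logarithmic length.

The next theorem connects the dictionary with exact minimax risks.

**Theorem 2.** *There is an absolute constant $C$ for which the following statements hold for all $d\le n$.*

*(i) For every $\chi:\mathbb R\to[0,\infty]$ with $\chi(0)=0$,*

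$$R_d(\Theta_\chi)\le V(\chi)\le R_d(\Theta_\chi)+C\log^2n.$$

*(ii) Let $\Theta$ be a ball $\Theta_p(t)$ with $1/n\le p\le\infty$ and $t\ge0$, or the set of $k$-sparse vectors with $1\le k\le d$. The dictionary contains a rule of span one whose risk on $\Theta$ is at most $R_d(\Theta)+C\log^2n$, and*

$$\sup_{\mu\in\Theta}E\|\hat\mu^*-\mu\|_2^2\le R_d(\Theta)+C\log^3n.$$

Donoho and Johnstone (1994) compare minimax and Bayes minimax risks over $\ell_p$ balls through their ratio. Part (i) bounds the difference, uniformly in the constraint. A related comparison, between coordinatewise and permutation equivariant oracles for bounded means, is due to Greenshtein and Ritov (2009).

We now state the main result.

**Theorem 3.** *Consider model (2), and let $B=B^s_{p,q}(M)$ with $0<p,q\le\infty$, $s'>0$ and $M>0$.*

*(i) For every $n\ge1/p$, with an absolute constant $C$,*

$$\sup_{\theta\in B}E\|\hat\theta^*-\theta\|_2^2\le R^*(B)+C\sigma^2\frac{\log^4n}{n}+\frac{M^2n^{-2s'}}{1-4^{-s'}}.$$

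*In particular, $\mathcal E(\hat\theta^*,B)=O(n^{-1}\log^4n)$ whenever $s'\ge1/2$.*

*(ii) Let $J'=\lceil J^{5/4}\rceil$. Define $\hat\theta^{**}$ in the same way as $\hat\theta^*$, but on all levels $j<J'$ and with $2^{J'}$ in place of $n$ in the construction of $\hat\mu^*$. Then $\mathcal E(\hat\theta^{**},B)=O(n^{-1}\log^5n)$ for every such $B$.*

Condition (5) implies $s'>1/2$. Hence, throughout Park's range, part (i) replaces the factors $1.25$ and $G(p\wedge q)$ by $1+O(n^{-1/(2s+1)}\log^4n)$. It also implies the bound by the minimax block thresholding risk, which is at least $R^*(B)$. The last term in part (i) only accounts for the discarded levels $j\ge J$.

For sampled data, let $R_n^{\rm reg}(B)$ be the minimax risk in model (1), under integrated squared error, over the functions whose coefficients lie in $B$. When $s>1/p$ their wavelet series converge uniformly, so the sampled values are well defined.

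**Theorem 4.** *Let $0<p,q\le\infty$, $s>1/p$ and $M>0$, and put*

$$\Delta_n=n^{-1}\log^4n+n^{-s'-\alpha}\sqrt{\log n}.$$

*Then $\Delta_n=o(R^*(B))$, and*

$$R^*(B)-O(\Delta_n)\le R^{\rm reg}_n(B)\le\sup_{f\in B}E\|\hat f^*-f\|_2^2\le R^*(B)+O(\Delta_n).$$

Thus $\hat f^*$ attains the minimax constant for all $s>1/p$. Its excess over $R_n^{\rm reg}(B)$ is $O(n^{-1}\log^4n)$ when $s'+\alpha\ge1$. For $p\ge2$ this condition reads $s\ge1/\sqrt2$, and for $p\le2$ it follows from (5).

Finally, an excess of order $n^{-1}$ cannot be avoided. This is already so for $p=q=2$, with known smoothness and a radius confined to a fixed interval.

**Theorem 5.** *For every $s>0$ there are constants $c>0$ and $M_1>1$ such that, in model (2) and for all large $n$,*

$$\inf_{\hat\theta}\ \sup_{1\le M\le M_1}\mathcal E(\hat\theta,B^s_{2,2}(M))\ge c\,\sigma^2/n.$$

Theorems 3 and 5 determine the additive cost of adaptation over the Besov scale as $n^{-1+o(1)}$. We do not determine the power of the logarithm.

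## 4 Comparison with block thresholding

One may ask whether a sharper analysis of SURE-Block-SCAD itself could give Theorem 3. The following result shows that it could not.

**Proposition 1.** *Let $B=B^s_{\infty,\infty}(M)$ with $s,M>0$. Suppose that in model (2) an estimator $\hat\theta$ applies a rule (4) at each level $0\le j<J$, with $\lambda$ and $L$ depending on the data in any way. Then, for a constant $c=c(s,M,\sigma)>0$ and all large $n$,*

$$\sup_{\theta\in B}E\|\hat\theta-\theta\|_2^2\ge(1+c)R^*(B).$$

*The same holds if $\gamma_\lambda$ is replaced by any nondecreasing function of $S$.*

The proposition covers the estimators of Park (2010) and of Cai and Zhou (2009). On these bodies their excess is at least of order $n^{-2\alpha}$, so the dictionary has to contain rules of another kind. By Theorem 1, little is lost by adding such rules when the signal does favor blocks.

This comparison is theoretical. The dictionary is large and $C_0$ has not been optimized, and we make no claim about numerical performance at moderate sample sizes.

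## 5 Proofs

The letters $C$ and $c$ stand for positive constants whose values may change. They are absolute up to and including the proof of Theorem 3(i). Afterwards they may depend on the body, on $\sigma$ and on the wavelet. We write $\varphi$ for the standard normal density and $\bar z$ for $z$ clipped coordinatewise to $[-T,T]$. Note that $T\ge1$, $e^{-T^2/2}=n^{-2}$ and $T^6n^{-2}\le C/n$.

We begin with three lemmas. The first controls the smoothed risk estimate in one coordinate and is used for Theorem 1.

**Lemma 1.** *Let $x=\mu+z$ be scalar, let $h:\mathbb R\to[-2T,2T]$ be Borel, and put*

$$\xi=2\bar zh(x)-2(K'*h)(x)-h(x)^2/2.$$

*There is an absolute constant $C_1$ such that $Ee^{\nu\xi}\le e^{C/n}$ for $\nu=1/(C_1T^4)$.*

*Proof.* The functions $k_0$ and $k_0'$ are integrable, and $(1+|y|)e^{|y|-y^2/2}$ is bounded. Differentiating $K$ therefore gives the first of the inequalities

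$$\int|K'(u)|e^{T|u|}du\le CT^2,\qquad P(|z+u|>T)\le2e^{T|u|}n^{-2}.\tag{9}$$

The second is Chernoff's bound.

We first bound the bias. With $\ell=\varphi*K'-\varphi'$,

$$E(K'*h)(x)-Ezh(x)=(\ell*h)(\mu).$$

The Fourier transform of $k_0$ is $\hat k_0(\omega)=(2-|\omega|)_+-(1-|\omega|)_+$, and that of $K$ is

$$\hat K(\omega)=E\hat k_0\big((\omega+Tz)/(2T^2)\big).$$

Hence $0\le\hat K\le1$, and $1-\hat K(\omega)\le P(|z|>T)\le2n^{-2}$ for $|\omega|\le T$. By Fourier inversion,

$$\|\ell\|_\infty\le\int|\omega|e^{-\omega^2/2}(1-\hat K(\omega))\,d\omega\le Cn^{-2}.$$

By (9), $\int_{|y|>T}|\ell(y)|dy\le CT^2n^{-2}$. So $\|\ell\|_1\le CT^2n^{-2}$ and $|\ell*h|\le C/n$. Since also $TE|z-\bar z|\le C/n$, we obtain

$$E\xi\le-Eh(x)^2/2+C/n.$$

We next bound the second moment. For $|y|\le T$ we have $\varphi(y+u)\le e^{T|u|}\varphi(y)$. Using (9) on the remaining range of $y$,

$$Eh(x-u)^2=\int h(\mu+y)^2\varphi(y+u)\,dy\le e^{T|u|}\{Eh(x)^2+8T^2n^{-2}\}.$$

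The Cauchy–Schwarz inequality and (9) now give

$$E(K'*h)(x)^2\le\|K'\|_1\int|K'(u)|\,Eh(x-u)^2\,du\le CT^4Eh(x)^2+C/n.$$

It follows that $E\xi^2\le CT^4Eh(x)^2+C/n$. Also $|\xi|\le CT^3$. For $C_1$ large enough we therefore have $|\nu\xi|\le1$ and

$$Ee^{\nu\xi}\le1+\nu E\xi+\nu^2E\xi^2\le1+C/n.\qquad\square$$

The other two lemmas are used for Theorem 2. The usual proof of a Bayes minimax theorem shrinks a product prior until it satisfies the constraint with high probability. We instead condition the prior on an event whose probability may be as small as $n^{-1/2}$. Lemma 2 shows that this barely moves the posterior mean. Its proof applies the standard entropy bound for sub-Gaussian variables (see Boucheron et al, 2013, Chapter 4) to the posterior distribution of the noise.

**Lemma 2.** *In (3), let $\mu$ have independent coordinates with finite supports. If $A$ is an event determined by $\mu$ and $P(A)>0$, then*

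$$E\big[\|E(\mu\mid x,A)-E(\mu\mid x)\|_2^2\,\big|\,A\big]\le6T^2\log\frac1{P(A)}+\frac{C}{nP(A)}.$$

*Proof.* Since $\mu=x-z$, we may replace $\mu$ by $z$ on the left. Given $x$, the variables $\bar z_i$ are independent and lie in $[-T,T]$. Let $e$ be a unit vector and $X=e^\top\{\bar z-E(\bar z\mid x)\}$. By Jensen's inequality and Hoeffding's lemma, for $t>0$,

$$\exp\{tE(X\mid x,A)\}\le\frac{E(e^{tX}\mid x)}{P(A\mid x)}\le\frac{e^{t^2T^2/2}}{P(A\mid x)}.$$

Optimizing over $t$ and $e$ for each $x$ gives

$$\|E(\bar z\mid x,A)-E(\bar z\mid x)\|_2^2\le2T^2\log\{1/P(A\mid x)\}.$$

Since $E[1/P(A\mid x)\mid A]\le1/P(A)$, the right side has conditional mean at most $2T^2\log\{1/P(A)\}$ given $A$.

By Jensen's inequality, both $\|E(z-\bar z\mid x,A)\|_2^2$ and $\|E(z-\bar z\mid x)\|_2^2$ have conditional mean at most $E\|z-\bar z\|_2^2/P(A)\le C/(nP(A))$ given $A$. Combining the three terms proves the lemma. $\square$

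**Lemma 3.** *There are absolute constants $C_2,c>0$ such that, if $X_1,\dots,X_d$ are i.i.d. and nonnegative, $d\le n$ and $Ee^{X_1/16}\le\sqrt2$, then*

$$P\Big(\Big|\sum_i(X_i-EX_i)\Big|\le C_2\log n\Big)\ge cn^{-1/2}.$$

*Proof.* Put $H=C_2\log n$ and $v^2=d\operatorname{Var}X_1\le Cn$. If $v^2\le H^2/2$, the probability is at least $1/2$ by Chebyshev's inequality.

Suppose $v^2>H^2/2$, so that $v\ge1$ for large $C_2$. Splitting at $|X_1-EX_1|=32\log n$ gives

$$E|X_1-EX_1|^3\le C\log n\,\operatorname{Var}X_1+C/n.$$

By the Berry–Esseen theorem, the distribution function of the standardized sum is within $C(\log n)/v$ of the normal one, where $C$ does not depend on $C_2$. The probability is thus at least $\{2\varphi(\sqrt2)H-2C\log n\}/v$. For large $C_2$ this is at least $1/v\ge cn^{-1/2}$. $\square$

**Proof of Theorem 1.** Fix an index $o$ and write $\hat g=g^{\hat w}$. All rules are evaluated at $x$. Since $Q(w)-\|g^w\|_2^2/2$ is affine and $\hat w$ minimizes $Q$ on the simplex,

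$$Q(\hat w)+\tfrac12\|g^o-\hat g\|_2^2\le\mathrm{SURE}_K(g^o)+P_o.$$

Define the linear functional $\zeta(g)=\sum_i(z_ig_i-D_ig)$. We have the identities

$$\mathrm{SURE}_K(g)=\|z+g\|_2^2+d-\|z\|_2^2-2\zeta(g),$$

$$\sum_m\hat w_m\|g^m-\hat g\|_2^2+\|g^o-\hat g\|_2^2=\sum_m\hat w_m\|g^m-g^o\|_2^2.$$

With $h^m=g^m-g^o$, they yield

$$\|z+\hat g\|_2^2\le\|z+g^o\|_2^2+P_o+\sum_m\hat w_m\big\{2\zeta(h^m)-\tfrac12\|h^m\|_2^2-P_m\big\}.$$

Put $\xi_{m,i}=2\bar z_ih_i^m-2D_ih^m-(h^m_i)^2/2$ and $\Xi_m=\sum_i\xi_{m,i}$. Then

$$\|z+\hat g\|_2^2\le\|z+g^o\|_2^2+2P_o+4T\|z-\bar z\|_1+\sum_m(\Xi_m-P_m-P_o)_+.\tag{10}$$

The third term on the right has mean at most $C$.

Fix $m$ and let $L=\max(L_m,L_o)$. Lemma 1, applied conditionally on the coordinates other than $x_i$, gives $Ee^{\nu\xi_{m,i}}\le e^{C/n}$. The variable $\xi_{m,i}$ depends only on the $z_l$ with $|l-i|<L$. Hence the variables whose indices lie in one residue class modulo $2L$ are independent. By convexity,

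$$E\exp\Big(\frac{\nu\Xi_m}{2L}\Big)\le\frac1{2L}\sum_{l=1}^{2L}E\exp\Big(\nu\sum_{i\equiv l}\xi_{m,i}\Big)\le C.$$

Take $C_0=256C_1$. As $T^4=16\log^2n$, we have $\nu(P_m+P_o)/(2L)\ge8\log n$. The inequality $y_+\le e^{ty}/t$ with $t=\nu/(2L)$ gives

$$E(\Xi_m-P_m-P_o)_+\le CLT^4n^{-8}.$$

The sum over the $N\le Cn^6$ indices is bounded. Taking expectations in (10) proves the first assertion.

For the second assertion we may assume that $\hat\mu(\lambda,L)$ has risk at most $d$, because the rule $g=0$ has risk $d$. By (4), the estimate of each block is a Lipschitz function of $\sqrt\lambda$ in the Euclidean norm, with an absolute constant. Rounding $\sqrt\lambda$ down to the grid therefore moves the whole estimate by at most $C\sqrt d/n$, and changes its risk by at most $C$. By (6), clipping adds at most another $C$. $\square$

**Proof of Theorem 2.** (i) The first inequality is immediate from (7).

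Give $\{g:|g|\le T\}$ the weak-star topology of $L_\infty(\mathbb R)$, in which it is compact. Each $\rho(v,\cdot)$ is lower semicontinuous, because weak-star convergence implies weak convergence in $L_2(N(v,1))$. So each constraint in (7) defines a closed set of triples $(g,b_0,b_1)$, and the triples with $db_0+b_1$ at most a given number form a compact set. It follows that the minimum is attained. By the finite intersection property, it also suffices to prove the upper bound with $v$ restricted to an arbitrary finite set $\mathcal V\subset\{\chi<\infty\}$ containing $0$.

*Step 1: duality.* For a prior $G$ on $\mathcal V$, let $\rho_G(v)$ be the risk at $v$ of its scalar Bayes rule, and let $\mathcal B(G)=\int\rho_G\,dG$ be its Bayes risk. By dominated convergence, $\rho_G(v)$ is continuous in $G$. For $0\le\eta\le1$ define

$$F(\eta)=\max\Big\{d\,\mathcal B(G):\ d\int\chi\,dG\le\eta\Big\}.$$

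This function is nondecreasing, concave and upper semicontinuous, hence continuous.

Let $G$ attain $F(\eta)$, let $G'$ be feasible, and put $G_t=(1-t)G+tG'$. Then

$$\mathcal B(G)\ge\mathcal B(G_t)\ge(1-t)\mathcal B(G)+t\int\rho_{G_t}\,dG'.$$

Letting $t\downarrow0$ gives $\int\rho_G\,dG'\le\mathcal B(G)$. Thus $G$ solves the finite linear program of maximizing $\int\rho_G\,dG'$ over feasible $G'$. By duality and complementary slackness, there are $b_0\in\mathbb R$ and $b_1\ge0$ such that

$$\rho_G\le b_0+b_1\chi\ \text{ on }\mathcal V,\qquad\rho_G=b_0+b_1\chi\ \ G\text{-a.s.},\qquad db_0+b_1\eta=F(\eta).\tag{11}$$

Evaluating the first relation at $0$ shows $b_0\ge0$. For $\eta=1$, (11) and (6) give a triple that is feasible on $\mathcal V$ and has value at most $F(1)+C$. It remains to show that

$$F(1)\le R_d(\Theta_\chi)+C\log^2n.\tag{12}$$

*Step 2: a prior on $\Theta_\chi$.* Let $H=C_2\log n$. The $d$-fold product of a prior attaining $F(0)$ is supported on $\Theta_\chi$, so $F(0)\le R_d(\Theta_\chi)$. This proves (12) if $F(0)\ge F(1)-H$.

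Otherwise choose $\eta\in(0,1)$ with $F(\eta)=F(1)-H$, and take $G,b_0,b_1$ as in (11). Integrating the first relation in (11) against a prior attaining $F(1)$ gives $F(1)\le db_0+b_1$. Hence $b_1(1-\eta)\ge H$, and in particular $b_1>0$.

Let $\mu_1,\dots,\mu_d$ be i.i.d. with law $G$, and put

$$A=\Big\{\Big|\sum_i\rho_G(\mu_i)-F(\eta)\Big|\le H\Big\}.$$

On $A$, almost surely,

$$db_0+b_1\sum_i\chi(\mu_i)=\sum_i\rho_G(\mu_i)\le F(1)\le db_0+b_1.$$

So the law of $\mu$ given $A$ is supported on $\Theta_\chi$.

The error of the scalar Bayes rule is $z_1-E(z_1\mid x_1)$. The inequalities of Jensen and Cauchy–Schwarz give

$$Ee^{\rho_G(\mu_1)/16}\le E\exp\big[\{z_1^2+E(z_1\mid x_1)^2\}/8\big]\le Ee^{z_1^2/4}=\sqrt2.$$

Since $E\sum_i\rho_G(\mu_i)=F(\eta)$, Lemma 3 shows that $P(A)\ge cn^{-1/2}$.

*Step 3: the Bayes risk of this prior.* Its Bayes rule is $E(\mu\mid x,A)$. By orthogonality and Lemma 2,

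$$\begin{aligned}R_d(\Theta_\chi)&\ge E\big[\|E(\mu\mid x)-\mu\|_2^2\,\big|\,A\big]-E\big[\|E(\mu\mid x,A)-E(\mu\mid x)\|_2^2\,\big|\,A\big]\\&\ge E\Big[\sum_i\rho_G(\mu_i)\,\Big|\,A\Big]-C\log^2n\\&\ge F(1)-2H-C\log^2n.\end{aligned}$$

This proves (12).

(ii) By Theorem 1 it suffices to find the rule of span one. For $k$-sparse vectors, part (i) applies directly. For $\Theta=\Theta_p(t)$, round $1/p$ down to a grid value $1/p'$. There are three cases.

If $-n\le\log t\le2n^2$, round $\log t$ up to a grid value $\log t'$. The inequalities $\|\mu\|_{p'}\le\|\mu\|_p\le d^{1/p-1/p'}\|\mu\|_{p'}$ give

$$\Theta\subset\Theta_{p'}(t')\subset e^{2/n}\Theta.$$

By (F2), $R_d(\Theta_{p'}(t'))\le R_d(\Theta)+C$. Apply part (i) to $\Theta_{p'}(t')$.

If $t<e^{-n}$, then $\Theta\subset\Theta_{p'}(e^{-n})$. The latter ball has minimax risk at most $de^{-2n}\le1$, and part (i) applies to it.

If $\log t>2n^2$, then $td^{-1/p}\ge n$, so $\Theta$ contains $[-n,n]^d$. By (F1) and (F3), $R_d(\Theta)\ge d-C$, and the rule $g=0$ suffices. $\square$

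**Proof of Theorem 3.** Fix $\theta\in B$. Let $d_j$ be the size of level $j$ and put $t_j=\|\theta_j\|_p/\varepsilon$. The product of the balls $\varepsilon\Theta_p(t_j)$ over $j<J$, with zeros at all later levels, is contained in $B$. By (F1),

$$\varepsilon^2\sum_{j<J}R_{d_j}(\Theta_p(t_j))\le R^*(B).\tag{13}$$

Applying Theorem 2(ii) at each of these $J+1$ levels gives

$$E\|\hat\theta^*-\theta\|_2^2\le R^*(B)+C\varepsilon^2J^4+\sum_{j\ge J}M^24^{-js'},$$

which is (i).

The same argument holds with $J'$ in place of $J$ once $2^{J'}\ge1/p$. Since $J'^4=O(\log^5n)$ and $4^{-J's'}=o(1/n)$ for every $s'>0$, part (ii) follows. $\square$

**Proof of Theorem 4.** If $p\ge2$ then $s'=s>\alpha$, and if $p<2$ then $s'>1/2>\alpha$. Hence $\Delta_n=o(n^{-2\alpha})$. Put $\beta=\min(s',1-\alpha)$. Then $\alpha<\beta<1$ and $Tn^{-\alpha-\beta}\le C\Delta_n$.

*Sampling error.* The empirical coefficients are $\tilde\theta_{j,k}+\varepsilon z_{j,k}$ for $j<J$. Here $\tilde\theta$ is the coefficient sequence of

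$$\Pi f=n^{-1/2}\sum_{i=1}^nf(i/n)\phi_{J,i},$$

and the $\phi_{J,i}$ are the periodized scaling functions at level $J$. We claim that, uniformly on $B$,

$$\|\tilde\theta-\theta\|_2=\|\Pi f-f\|_2\le Cn^{-\beta}.\tag{14}$$

Let $f_j=\sum_k\theta_{j,k}\psi_{j,k}$. The operator $\Pi$ reproduces constants and $\phi$ has compact support, so

$$|\Pi f_j(t)-f_j(t)|\le C\int_{|u-t|\le C/n}|f_j'(u)|\,du.$$

For $j<J$ this gives $\|\Pi f_j-f_j\|_2\le Cn^{-1}\|f_j'\|_2\le Cn^{-1}2^{j(1-\beta)}$. These bounds sum to $O(n^{-\beta})$.

For $j\ge J$, each wavelet support contains boundedly many design points, and each design point lies in boundedly many supports. At most $Cn$ coefficients at level $j$ therefore affect the samples. By Hölder's inequality,

$$\|\Pi f_j\|_2\le Cn^{-1/2}2^{j/2}n^{(1/2-1/p)_+}\|\theta_j\|_p\le Cn^{-s'}2^{-(j-J)(s-1/p)}.$$

These bounds sum to $O(n^{-s'})$, as do the norms $\|f_j\|_2$ for $j\ge J$. This proves (14).

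*Upper bound.* Let $g$ be a scalar rule with $|g|\le T$, and put $X=z_1+g(v+z_1)$. Differentiating $\rho(v,g)=\int(x+g(x)-v)^2\varphi(x-v)\,dx$ gives

$$|\partial_v\rho(v,g)|=|E\,X(z_1X-2)|\le CT\sqrt{\rho(v,g)}.$$

Thus $\sqrt{\rho(\cdot,g)}$ is Lipschitz with constant $CT$.

Fix $\theta\in B$, and at level $j$ take the rule of span one that Theorem 2(ii) provides for $\Theta_p(t_j)$. By (13), the total risk of these rules at $\theta$, over the levels $j<J$, is at most $R^*(B)+C\varepsilon^2\log^3n$. By the Lipschitz bound, the square root of this total increases by at most $CT\|\tilde\theta-\theta\|_2$ when $\theta$ is replaced by $\tilde\theta$. Theorem 1 at $\tilde\theta$, the triangle inequality and (14) give

$$\big(E\|\hat f^*-f\|_2^2\big)^{1/2}\le\big(R^*(B)+C\varepsilon^2\log^4n\big)^{1/2}+CTn^{-\beta}.$$

Squaring and using $R^*(B)\le Cn^{-2\alpha}$ proves the upper bound.

*Lower bound.* Let $J_1=\lceil J(\alpha+\beta)/(2\beta)\rceil\le J$, and let $B_1$ be the set of elements of $B$ that vanish at all levels $j\ge J_1$. Estimating those levels by zero shows that

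$$R^*(B)\le R^*(B_1)+C4^{-J_1s'}\le R^*(B_1)+Cn^{-\alpha-\beta}.$$

If $f$ involves only levels below $J_1$, then $\|f^{(l)}\|_2\le C2^{lJ_1}\|f\|_2$ for $l=1,2$. The error bound for the trapezoidal rule gives

$$n^{-1}\sum_if(i/n)^2\le\|f\|_2^2+Cn^{-2}\|(f^2)''\|_1\le\kappa^2\|f\|_2^2,\qquad\kappa^2=1+C4^{J_1-J}.$$

So the linear map from these coefficients to $n^{-1/2}(f(i/n))_i$ has norm at most $\kappa$. On $B_1$, data from (1) can therefore be generated from sequence data with noise level $\varepsilon/\kappa$, by applying this map and adding independent Gaussian noise. It follows that

$$R_n^{\rm reg}(B)\ge\kappa^{-2}R^*(\kappa B_1)\ge\kappa^{-2}R^*(B_1).$$

Finally, $(\kappa^2-1)R^*(B_1)\le Cn^{-(\beta-\alpha)/\beta-2\alpha}\le Cn^{-\alpha-\beta}$, because $\beta<1$. $\square$

**Proof of Theorem 5.** We show that the linear rule of Pinsker (1980) can be improved by a fixed multiple of $\varepsilon^2$ when the radius is known, but not when it is unknown.

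Work with $\mu=\theta/\varepsilon$ and $x=y/\varepsilon$. Use a single index $i$, and let $a_i=2^{ls}$ when $i$ belongs to level $l$. For $\kappa>0$ define

$$\omega_i=\min(1,a_i/\kappa),\qquad m(\kappa)^2=\kappa^2\sum_i\omega_i(1-\omega_i),\qquad\Lambda(\kappa)=\sum_i(1-\omega_i).$$

Let $G_\kappa$ be the prior with independent $\mu_i\sim N(0,1/\omega_i-1)$. Its Bayes rule is $((1-\omega_i)x_i)_i$, its Bayes risk is $\Lambda(\kappa)$, and it satisfies $E\sum_ia_i^2\mu_i^2=m(\kappa)^2$. Let $R(\kappa)$ be the minimax risk over the ellipsoid $\sum_ia_i^2\mu_i^2\le m(\kappa)^2$, which corresponds to $B^s_{2,2}(\varepsilon m(\kappa))$.

*Step 1: known radius.* We prove that, for a constant $c_0=c_0(s)>0$ and all integers $j\ge0$,

$$R(\kappa)\le\Lambda(\kappa)-c_0\qquad\text{if }\ 2^{s(j+1/4)}\le\kappa\le2^{s(j+3/4)}.\tag{15}$$

In this step all sums run over the $d=2^{j+1}$ coordinates at levels at most $j$. These are the coordinates with $\omega_i<1$. For $\mu$ in the ellipsoid put

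$$u=\sum\omega_i(1-\omega_i)-\sum\omega_i^2\mu_i^2\in[0,d].$$

The other coordinates have $a_i\ge2^{s/4}\kappa$, so their squares sum to at most $2^{-s/2}u$. The linear rule therefore has risk at most $\Lambda(\kappa)-(1-2^{-s/2})u$.

Define

$$U=\sum(\omega_i^2x_i^2-\omega_i),\qquad h_i(x)=d^{-1}\omega_ix_i(4\omega_i^2-2\omega_i-U),$$

with $h_i=0$ at later levels. We have $EU=-u$ and $\operatorname{Var}U=\sum\omega_i^4(4Ex_i^2-2)\le Cd$. Stein's identity gives

$$\begin{aligned}E\sum\{(1-\omega_i)x_i-\mu_i\}h_i&=E\sum(\partial_ih_i-\omega_ix_ih_i)\\&=d^{-1}E\Big[U^2-4\sum\omega_i^4x_i^2+\sum(4\omega_i^3-2\omega_i^2)\Big]\\&=d^{-1}\Big[u^2-2\sum\omega_i^2(1-\omega_i)^2\Big]\le u-c.\end{aligned}$$

The last step uses the fact that half of the $d$ coordinates have $\omega_i\in[2^{-3s/4},2^{-s/4}]$.

Next, $\|h\|_2^2\le d^{-2}(|U|+2)^2(|U|+d)$. Since $U$ is a quadratic polynomial in Gaussian variables, $E(U+u)^4\le C(\operatorname{Var}U)^2\le Cd^2$. Hence

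$$E\|h\|_2^2\le C(u+\sqrt d)^2/d\le C(1+u).$$

The rule $(1-\omega_i)x_i+\eta h_i(x)$ thus has risk at most

$$\Lambda(\kappa)-(1-2^{-s/2})u+2\eta(u-c)+C\eta^2(1+u).$$

A small $\eta>0$ depending only on $s$ proves (15).

*Step 2: unknown radius.* Let $\kappa_0=2^{s(j+1/2)}$, with corresponding weights $\omega_i^0$. Since $m(\kappa_0)^2\asymp2^{j(2s+1)}$, there is $M_1=M_1(s)$ such that for all large $n$ we can choose $j$ with

$$2\le\varepsilon m(\kappa_0)\le M_1/2.$$

Then $d=2^{j+1}\asymp n^{1/(2s+1)}$.

Draw $\mu$ from $G_{\kappa_0}$ and put $Z=\sum_ia_i^2\mu_i^2$. The variable $Z/\kappa_0^2$ is a weighted sum of $d$ independent $\chi^2_1$ variables, with weights at most $1/4$ and mean at least $cd$. For each fixed $\delta>0$, the event

$$\Omega=\{|Z/m(\kappa_0)^2-1|\le\delta\}$$

therefore has probability at least $1-2e^{-cd}$.

The function $m(\kappa)^2/\kappa=\sum_ia_i(1-a_i/\kappa)_+$ is continuous and nondecreasing. So, for $\delta$ small enough, on $\Omega$ we have $Z=m(\kappa)^2$ for some $\kappa$ in the range (15), and $1\le\varepsilon\sqrt Z\le M_1$. Comparing the Bayes rule for $G_\kappa$ with the linear rule for $\kappa_0$, and using $\omega_i^0\le a_i/\kappa_0$, gives

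$$\Lambda(\kappa)\le\sum_i(1-\omega_i^0)^2+Z/\kappa_0^2.\tag{16}$$

The right side of (16) is nonnegative and has mean $\Lambda(\kappa_0)$.

Suppose that an estimator has excess at most $\varepsilon^2\Gamma$ on $B^s_{2,2}(M)$ for every $M\in[1,M_1]$. Projecting it onto the closed convex set $B^s_{2,2}(M_1)$ preserves this property. After the projection, the second moment of its loss under $G_{\kappa_0}$ is bounded by a power of $n$. Hence $\Omega^c$ contributes $o(1)$ to its average risk. That average risk is at least $\Lambda(\kappa_0)$, so (15) and (16) give

$$\Lambda(\kappa_0)\le E\big[I(\Omega)\{\Lambda(\kappa)-c_0+\Gamma\}\big]+o(1)\le\Lambda(\kappa_0)+(\Gamma-c_0)P(\Omega)+o(1).$$

Thus $\Gamma\ge c_0-o(1)$, uniformly over estimators. $\square$

**Proof of Proposition 1.** The body $B$ is a product of intervals. Under the least favorable product prior of (F1), orthogonality gives

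$$\mathcal E(\hat\theta,B)\ge E\|\hat\theta-E(\theta\mid y)\|_2^2.$$

Let $j$ be the first level with $\tau=M2^{-j(s+1/2)}/\varepsilon\le1$. For large $n$ we have $0\le j<J$, $\tau\ge2^{-s-1/2}$ and $2^j\asymp n^{1/(2s+1)}$. Put $x=y_j/\varepsilon$. By (F3), the posterior mean multiplies $x_i$ by $\gamma^*(x_i)=\tau\tanh(\tau x_i)/x_i$. The function $\gamma^*$ is strictly decreasing on $(0,\infty)$, and $\gamma^*(1)-\gamma^*(2)\ge c_1>0$ uniformly over the possible values of $\tau$.

Form $\lfloor2^j/3\rfloor$ disjoint triples of consecutive coordinates. Call a triple $(x_1,x_2,x_3)$ *marked* if $x_2\in[1/2,1]$ and $x_1,x_3\ge2$. Each triple is marked with probability at least $c$.

Let $\gamma_1,\gamma_2,\gamma_3$ be the multipliers that $\hat\theta$ applies to a marked triple. If $L\ge2$, the middle coordinate shares a block with one of its neighbors. If $L=1$, the multiplier is nondecreasing in $x_i^2$. In both cases $\gamma_2\le\gamma_l$ for some $l\in\{1,3\}$, whatever values of $\lambda$ and $L$ have been chosen. On the other hand, $\gamma^*(x_2)\ge\gamma^*(x_l)+c_1$. So $|\gamma_i-\gamma^*(x_i)|\ge c_1/2$ for $i=2$ or $i=l$.

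Every marked triple therefore contributes at least $\varepsilon^2c_1^2/16$ to $\|\hat\theta-E(\theta\mid y)\|_2^2$. It follows that $\mathcal E(\hat\theta,B)\ge c\,\varepsilon^22^j\ge cR^*(B)$. $\square$
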